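\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{mechanism}[theorem]{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{The General Graph Matching Game:\\ Approximate Core from Marginal Contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani's mechanism for the general graph matching game rounds an optimal dual solution to an allocation in the $2/3$-approximate core. The factor is optimal, and it tends to $1$ as the odd girth grows. However, the mechanism can cut an agent's pay when one of her partnerships becomes more valuable. We ask how much of the guarantee survives if agents are paid in proportion to a \emph{semivalue}, i.e., to their expected marginal contributions to a random coalition.

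The worst-case factor survives in full. We construct a semivalue, a fixed multiple of which lies in the $2/3$-approximate core of every weighted matching game. This rule treats agents symmetrically, and improving a partnership never hurts either partner and helps both equally. Like Vazirani's, it may leave some worth unallocated. We do not give a polynomial time algorithm for it.

The improvement with odd girth does not survive. We prove that no semivalue, however scaled, achieves a factor above $4/5$ on bipartite graphs, and we give one that achieves $4/5$ on all assignment games. We also show that a semivalue achieving $2/3$ on general graphs can put no weight on participation probabilities strictly between $0$ and $1/2$.
\end{abstract}

\section{Introduction}

Cooperative game theory has two main answers to the question of how a joint profit should be shared. The core asks that no coalition be able to do better alone. The Shapley value and its relatives ask that each agent be paid for what she adds. For the assignment game, Shapley and Shubik \cite{SS71} identified the core with the optimal solutions of a dual LP. For general graphs the core may be empty. Faigle and Kern \cite{FK93} and Vazirani \cite{Vaz22} showed that every coalition can still be given $2/3$ of its worth, and a triangle shows that no larger fraction is possible.

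The mechanism of \cite{Vaz22} starts from an optimal fractional matching and an optimal dual solution. An agent on a half-integral cycle of length $2k+1$ gets the fraction $2k/(2k+1)$ of her dual value, and all others get their full dual value. Hence its factor is $2k/(2k+1)$ on graphs with no odd cycle shorter than $2k+1$.

These multipliers have a cost. Take a tennis club with three players, whose doubles teams earn $w_{12}=20$, $w_{13}=10$ and $w_{23}=9$. The optimal fractional matching is integral, and player 2 is paid at least $9$. Now let players 2 and 3 practice together until $w_{23}=11$. The triangle becomes half-integral, player 2 has dual value $10.5$, and she is paid $7$.

This cannot happen if the club pays a fixed multiple of a semivalue \cite{DNW81}. Such a rule draws a probability $t$ from a distribution $\mu$, lets each member turn up independently with probability $t$, and pays each agent according to her expected marginal contribution to those who do. The uniform distribution gives the Shapley value and the point mass at $1/2$ gives the Banzhaf value. We determine how far the results of \cite{Vaz22} can be strengthened in this direction.

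\begin{itemize}
\item Let $t=1/2$ with probability $2/3$, and otherwise let $t$ be uniform in $[1/2,3/4]$. Then $24/35$ times the semivalue is in the $2/3$-approximate core of every weighted matching game (Theorem \ref{thm.main}).
\item If $\mu$ gives positive mass to $(0,1/2)$, then on some unit-weight graph no multiple of the semivalue is in the $2/3$-approximate core (Theorem \ref{thm.half}). In particular, the Shapley value does not reach the optimal factor.
\item On assignment games the best factor that a semivalue can achieve is exactly $4/5$ (Theorem \ref{thm.bip}). So no assumption on odd girth brings the factor of a semivalue close to $1$.
\end{itemize}

Several other works have looked at marginal contributions in these games. Hoffmann and Sudh\"olter \cite{HS07} proved that the Shapley value of an \emph{exact} assignment game is in the core, and van den Brink et al.\ \cite{BNRR25} study how to reconcile marginalism with the core in two-sided markets. Aziz and de Keijzer \cite{AdK14} showed that computing the Shapley value of a matching game is \#P-complete and gave a randomized approximation scheme. Closest in aim is the work of Kumabe and Yoshida \cite{KY24}, who also seek a better behaved rule than those of \cite{FK93,Vaz22}. They obtain a Lipschitz continuous rule, at the price of lowering the factor to $1/2-\epsilon$.

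Our proofs borrow several classical ideas. Lemma \ref{lem.exchange} is the usual alternating path argument, which underlies valuated $\Delta$-matroids \cite{DW91}. Lemma \ref{lem.toggle} is modeled on Crapo's partition of the subsets of a matroid into intervals \cite{Cra69}. The case $t=1/2$ of identity (\ref{eq.pair}) is a known property of the Banzhaf value \cite{Leh88}, and the requirement that two partners gain equally from their link is due to Myerson \cite{Mye77}.

\section{Definitions and Preliminary Facts}

\begin{definition}
A \emph{matching game} is given by a graph $G=(V,E)$ with weights $w\ge 0$. The \emph{worth} $p(S)$ of $S\subseteq V$ is the maximum weight of a matching inside $S$. If $G$ is bipartite, it is an \emph{assignment game}. A vector $c\ge0$ is in the \emph{$\alpha$-approximate core} if $\sum_{i\in V}c_i\le p(V)$ and $\sum_{i\in S}c_i\ge\alpha\, p(S)$ for all $S\subseteq V$.
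\end{definition}

The second condition holds as soon as $c_i+c_j\ge\alpha w_{ij}$ for every edge. We write $S+i$ and $S-i$ for adding and removing an element, and $\Delta_i(S)=p(S+i)-p(S)$ for $i\notin S$. A \emph{$t$-random} subset contains each element independently with probability $t$.

\begin{definition}
Let $\psi_i^t=\E[\Delta_i(S)]$, where $S$ is a $t$-random subset of $V-i$. For a probability measure $\mu$ on $[0,1]$, the \emph{semivalue} of $i$ is $\psi_i^\mu=\int\psi_i^t\,d\mu(t)$. We say that $\mu$ \emph{achieves} $\alpha$ on a class of games if, for each game in the class, some multiple $\kappa\psi^\mu$ is in the $\alpha$-approximate core.
\end{definition}

Our lower bounds allow $\kappa$ to depend on the game, while our constructions use a constant $\kappa$.

For $S\subseteq V-i-j$, put $a=\Delta_i(S)$, $b=\Delta_j(S)$ and $T=p(S+i+j)-p(S)\ge w_{ij}$. For $t$-random $S$ we have $\psi_i^t=\E[(1-t)a+t(T-b)]$ and $\psi_j^t=\E[(1-t)b+t(T-a)]$. Raising $w_{ij}$ leaves $a$ and $b$ unchanged and does not decrease $T$. So it changes $\psi^\mu_i$ and $\psi^\mu_j$ by the same non-negative amount. Adding the two formulas gives
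\begin{equation}\label{eq.pair}
\psi_i^t+\psi_j^t=\E[(1-2t)(a+b)+2tT].
\end{equation}

Let $P(t)=\E[p(S)]$ for a $t$-random $S\subseteq V$. Differentiating this polynomial, as in \cite{Owe72}, gives $\sum_i\psi_i^t=P'(t)$. Define
\[
\Gamma=\E\Big[\sum_{i\in S}\Delta_i(S-i)-p(S)\Big],\qquad S\subseteq V\text{ being $\tfrac12$-random}.
\]
Since $\E\sum_{i\in S}\Delta_i(S-i)=\frac12P'(\frac12)$, for $\frac12\le\tau\le1$ we get
\begin{equation}\label{eq.total}
\sum_{i\in V}\Big(\psi_i^{1/2}+2\int_{1/2}^{\tau}\psi_i^t\,dt\Big)=2\big(\Gamma+P(\tau)\big).
\end{equation}

We will use the dual solution produced by the weighted blossom algorithm, in the analysis only.

\begin{theorem}[Edmonds \cite{Edm65}; see also {\cite[Chapter 26]{Sch03}}]\label{thm.Edmonds}
There are numbers $y_i\ge0$, a laminar family $\cL$ of sets $B$ of size $2k_B+1\ge3$, called blossoms, and numbers $z_B>0$ such that:
\begin{enumerate}
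\item $w_{ij}\le y_i+y_j+\sum_{B\ni i,j}z_B$ for every edge. The edge is called tight if equality holds.
\item $p(V)=\sum_iy_i+\sum_Bk_Bz_B$.
\item For $B\in\cL$ and $v\in B$, the set $B-v$ has a perfect matching $N_v$ of tight edges, with $k_{B'}$ edges inside every blossom $B'\subseteq B$.
\end{enumerate}
For bipartite graphs one can take $\cL=\emptyset$.
\end{theorem}

\begin{lemma}[Exchange]\label{lem.exchange}
In any weighted graph, let $f(S)=p(S)-\sum_{n\in S}o_n$ for arbitrary numbers $o_n$. For all sets $R,R'$, the symmetric difference $R\triangle R'$ can be split into parts of size one or two such that, for every union $W$ of parts,
\[ f(R\triangle W)+f(R'\triangle W)\ge f(R)+f(R'). \]
\end{lemma}

\begin{proof}
Take optimal matchings $M$ of $R$ and $M'$ of $R'$. A vertex of $R\triangle R'$ is covered by at most one of them. So it is an end of a path component of $M\triangle M'$, possibly of length zero. Two such vertices form a part if they are the ends of the same path, and the others are singletons. Switching $M$ and $M'$ along the paths that meet $W$ gives matchings of $R\triangle W$ and $R'\triangle W$ with the same total weight. The terms $o_n$ cancel.
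\end{proof}

We call this \emph{exchanging $R$ with $R'$}. If $|R\triangle R'|$ is odd, some part is a singleton. If it is even, every element lies in a two-element union of parts.

\section{A $2/3$-Approximate Core from Marginal Contributions}

We will bound the semivalue of each team from below and the sum of all semivalues from above. Both bounds are continuous in $w$, and a missing edge is the same as an edge of weight zero. Hence, in the proofs of this section, we may assume that $G$ is complete, with positive weights that are linearly independent over the rationals. Every $S$ then has a unique optimal matching $M(S)$.

Both bounds rest on one injection. Let $H$ be a graph with real weights on a vertex set $N+j$, and let $p_H$ be its worth function. Fix $K\subseteq N$ and numbers $o_n$ for $n\in N$. For $X\subseteq N$ define
\[ \omega(X)=p_H(X)-\sum_{n\in X}o_n,\qquad F(X)=p_H(X+j)-\sum_{n\in X}o_n. \]
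Lemma \ref{lem.exchange} applies to both functions, and $\omega\le F$. Call $X$ a \emph{base} if $\omega(X)=F(X)$. Call a base \emph{stable} if $F(X-n)<F(X)$ for all $n\in X$. For a base $X$, let $Z(X)$ be the set of $l\in K\setminus X$ such that
\[ \text{(a) }\ \omega(X+l)<\omega(X),\qquad\text{(b) }\ F(X+l-n)<F(X)\ \text{ for all }n\in X. \]
The \emph{cube} of $X$ is $Q(X)=\{X\cup Y: Y\subseteq Z(X)\}$.

\begin{lemma}\label{lem.meet}
Let $X,X'$ be bases whose sizes have the same parity and whose cubes intersect. Then $X^\circ=X\cap X'$ is a base whose size has that parity, and $Q(X^\circ)\supseteq Q(X)\cup Q(X')$. If $X$ and $X'$ are stable, so is $X^\circ$.
\end{lemma}

\begin{proof}
Assume $X\ne X'$, and let $A=X\setminus X'$ and $A'=X'\setminus X$. Since the cubes intersect, $A\subseteq Z(X')$ and $A'\subseteq Z(X)$.

{\bf 1). $X^\circ$ is a base of the right parity.} Choose $v\in A\cup A'$ maximizing $F(X^\circ+v)$. By symmetry, assume $v\in A'$. By (b) and the choice of $v$,
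\begin{equation}\label{eq.v}
F(X+v-u)+F(X^\circ+u)<F(X)+F(X^\circ+v)\qquad\text{for all }u\in A.
\end{equation}
Exchange $X$ with $X^\circ+v$, using for $X$ an optimal matching that misses $j$. By (\ref{eq.v}), no set $\{u,v\}$ is a union of parts. So $v$ is the only singleton, and $A$ is split into pairs. Hence $|A|$ is even, and so is $|A'|$.

Switch along the paths joining these pairs. The paths avoid $j$, since their inner vertices are covered by both matchings. We obtain a matching of $X^\circ$ that misses $j$, and a matching of $X+v+j$. Therefore
\[ \omega(X^\circ)+F(X+v)\ge F(X)+F(X^\circ+v). \]
Next exchange $X+v$ with $X^\circ$. There is a singleton part, which by (\ref{eq.v}) gives $F(X+v)+F(X^\circ)\le F(X)+F(X^\circ+v)$. Thus $\omega(X^\circ)\ge F(X^\circ)$, and $X^\circ$ is a base.

{\bf 2). Every $l\in Z(X)\cup Z(X')$ satisfies (a) for $X^\circ$.} Choose such an $l$ maximizing $\omega(X^\circ+l)$, say $l\in Z(X)$, and exchange $X$ with $X^\circ+l$ under $\omega$. Suppose $l$ is paired with some $u\in A$. Since $\omega(X+l-u)\le F(X+l-u)<\omega(X)$, we get $\omega(X^\circ+u)>\omega(X^\circ+l)$, contrary to the choice of $l$. So $l$ is a singleton, and $\omega(X^\circ+l)-\omega(X^\circ)\le\omega(X+l)-\omega(X)<0$.

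{\bf 3). Every such $l$ satisfies (b) for $X^\circ$.} Choose $l\in Z(X)\cup Z(X')$ and $n\in X^\circ$ maximizing $F(X^\circ+l-n)$, say $l\in Z(X)$. Exchange $X$ with $X^\circ+l-n$. Their difference has even size, so either $\{l,n\}$, or $\{l,u\}$ for some $u\in A$, is a union of parts. In the second case (b) gives $F(X^\circ+u-n)>F(X^\circ+l-n)$, contrary to our choice. In the first case it gives $F(X^\circ+l-n)<F(X^\circ)$.

Hence $Z(X^\circ)\supseteq Z(X)\cup Z(X')\supseteq A\cup A'$, which proves the containment of cubes.

{\bf 4). Stability.} For $n\in X^\circ$, exchange $X$ with $X^\circ-n$ and take a singleton part. If it is $n$, stability of $X$ gives $F(X^\circ-n)<F(X^\circ)$. If it is $u\in A$, stability of $X$ and step 3 give $F(X^\circ-n)<F(X^\circ+u-n)<F(X^\circ)$.
\end{proof}

\begin{lemma}\label{lem.toggle}
Let $\cF$ be the family of all bases, or of all stable bases. There is an injection $\sigma$, defined on the sets $X+l$ with $X\in\cF$ and $l\in Z(X)$, such that:
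\begin{enumerate}
\item $\sigma(S)$ differs from $S$ in exactly one element, which lies in $K$.
\item $\sigma(S)=X\cup Y$ for some $X\in\cF$ and some $Y\subseteq Z(X)$ of even size.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $X\in\cF$ a \emph{root} if there is no $X^\circ\subsetneq X$ in $\cF$, of the same parity, with $Q(X^\circ)\supseteq Q(X)$. The cube of each member of $\cF$ lies in the cube of a root of the same parity. By Lemma \ref{lem.meet}, distinct roots of the same parity have disjoint cubes. So each $S$ in the domain lies in the cube of a unique root $X$ with $|S\setminus X|$ odd.

Fix one element $l_X\in Z(X)$ for each root with $Z(X)\ne\emptyset$, and put $\sigma(S)=S\triangle\{l_X\}$. Then $X$ is the unique root that has the parity of $\sigma(S)$ and whose cube contains $\sigma(S)$. Hence $\sigma$ is injective.
\end{proof}

The first application is the lower bound for teams.

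\begin{lemma}\label{lem.team}
For every edge $(i,j)$ and every $t\in[\frac12,1)$, we have $\psi_i^t+\psi_j^t\ge4t(1-t)\,w_{ij}$.
\end{lemma}

\begin{proof}
Let $N=K=V-i-j$. For $S\subseteq N$ put $m_i(S)=\Delta_i(S+j)$ and $m_j(S)=\Delta_j(S+i)$. Fix $\lambda,\lambda'>0$ with $\lambda+\lambda'=w_{ij}$. Let $H$ be $G-i$ with all weights at $j$ reduced by $\lambda'$, and let $o_n=w_{in}-\lambda$. Then $p_H(X+j)=\max\{p(X),\,p(X+j)-\lambda'\}$. We apply Lemma \ref{lem.toggle} to the family of all bases.

Suppose $m_j(S)<\lambda'$. Then
\begin{equation}\label{eq.A}
p(S+i)>p(S+i+j)-\lambda'\ge p(S)+\lambda .
\end{equation}
So $i$ has a partner $l$ in $M(S+i)$, and $p(S+i)=w_{il}+p(X)$ for $X=S-l$. Since $p(S+i+j)\ge w_{il}+p(X+j)$, (\ref{eq.A}) shows that $X$ is a base. It also gives (a) for $l$. Condition (b) says that, for $n\in X$,
\[ w_{in}+\max\{p(S-n),\,p(S-n+j)-\lambda'\}<p(S+i). \]
This holds for the first term because $M(S+i)$ is unique, and for the second by (\ref{eq.A}). Thus $\sigma(S)$ is defined.

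Write $S'=\sigma(S)=\tilde X\cup Y$ as in Lemma \ref{lem.toggle}. Exchanging $S'+j$ with $\tilde X$ gives some $u\in Y+j$ with $p(S'+j)\le p(S'+j-u)+\Delta_u(\tilde X)$. Moreover, $\Delta_u(\tilde X)\le w_{iu}-\lambda$. For $u=j$ this is because $\tilde X$ is a base, and for $u\in Y$ it is (a). Hence $p(S'+j)\le p(S'+i+j)-\lambda$, i.e., $m_i(S')\ge\lambda$.

Let $S$ be $t$-random, and put $x=\Pr[m_i\ge\lambda]$, $x'=\Pr[m_j\ge\lambda']$ and $r=(1-t)/t$. Changing one element multiplies the probability of a set by at least $r$. So $x\ge r(1-x')$, and by symmetry $x'\ge r(1-x)$. Therefore $x+x'\ge2r/(1+r)=2(1-t)$. Integrating over $\lambda\in(0,w_{ij})$ gives $\E[m_i+m_j]\ge2(1-t)w_{ij}$. Finally, $m_i+m_j=2T-a-b$, so (\ref{eq.pair}) gives
\[ \psi_i^t+\psi_j^t=\E[2(1-t)T+(2t-1)(m_i+m_j)]\ge4t(1-t)w_{ij}.\qedhere \]
\end{proof}

We turn to the total payment. From now on, a \emph{price} is a positive number different from all the finitely many values $\Delta_i(S)$. Fix an agent $i$, a price $\lambda$ and a non-empty set $K\subseteq V-i$. Call $S\subseteq V-i$ \emph{active} if $\Delta_i(S)>\lambda$. In that case $i$ has a partner $l$ in $M(S+i)$. An active set is \emph{outward} if $l\notin K$, and it is \emph{critical} if $l\in K$ and $S-l$ is inactive.

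\begin{lemma}\label{lem.count}
Fix $O\subseteq V\setminus(K+i)$ and consider the sets $O\cup Y$ with $Y\subseteq K$. Suppose that $e$ of them, all of the same parity, are outward. Then at most $2^{|K|-1}-e$ of them are critical.
\end{lemma}

\begin{proof}
Let $N=V-i$, let $H$ be $G-i$ together with a new isolated vertex $j$, and let $o_n=w_{in}-\lambda$. Then $F=\omega$, and $F(S-n)-F(S)=w_{in}+p(S-n)-p(S)-\lambda$. So the stable bases are exactly the inactive sets, and the partner for an active set $S$ is the unique $n$ maximizing $F(S-n)$. If $S$ is critical with partner $l$, then $S-l$ is stable and $l\in Z(S-l)$. Hence Lemma \ref{lem.toggle}, applied to the stable bases, defines $\sigma$ on all critical sets.

We claim that an image $S'=X\cup Y$ is neither outward nor critical. Assume it is active, with partner $n$. If $n\in X$, exchange $S'-n$ with $X$. If $n$ is a singleton, stability gives $F(S')>F(S'-n)$, contradicting activity. If $n$ is paired with $u\in Y$, then (b) gives $F(S'-u)>F(S'-n)$, contradicting that $n$ is the partner. So $n\in Y\subseteq K$.

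Now $|Y-n|$ is odd. Exchanging $S'-n$ with $X$ and using (a), we find $u\in Y-n$ with $F(S'-n-u)>F(S'-n)$. Thus $S'-n$ is active, which proves the claim.

The parity class containing the $e$ outward sets has $2^{|K|-1}$ members. It also contains the critical sets of that parity and the images of the critical sets of the other parity. These three families are disjoint.
\end{proof}

Fix $y,\cL,z$ as in Theorem \ref{thm.Edmonds}, and put $D_B=\frac12\sum_{B'\supseteq B}z_{B'}$. If $i$ is matched to $j$ in $M(S)$, write
\[ U_i=\Delta_i(S-i),\qquad L_i=\Delta_i(S-i-j). \]
The \emph{score of $i$ in $S$ at price $\lambda$} is $1$ if $L_i<\lambda<U_i$. It is $-1$ if $U_i<\lambda<L_i$ and the edge $(i,j)$ is tight. Otherwise it is $0$. Note that for $j\in K$, the score is $1$ exactly when $S-i$ is critical.

Let $s_B(S,d)$ be the sum, over the agents $i$ that $M(S)$ matches by an edge inside $B$, of the score of $i$ at price $y_i+d$.

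\begin{lemma}\label{lem.layers}
For $\frac12$-random $S$,
\[ \Gamma\le\frac14\sum_iy_i+\sum_{B\in\cL}\int_{D_B-z_B/2}^{D_B}\E[s_B(S,d)]\,\mathrm{d}d. \]
This uses only property 1 of Theorem \ref{thm.Edmonds}.
\end{lemma}

\begin{proof}
For $(i,j)\in M(S)$ we have $p(S)=w_{ij}+p(S-i-j)$, and so $U_i+L_j=U_j+L_i=w_{ij}$. In particular, all four numbers lie in $[0,w_{ij}]$. Unmatched agents have marginal contribution $0$. Thus $\Gamma$ is the expected sum, over $(i,j)\in M(S)$, of $U_i+U_j-w_{ij}=U_i-L_i$.

For $v\in\{i,j\}$ let $h_v=y_v+\frac12\sum_{B\ni i,j}z_B$. The reflection $\lambda\mapsto w_{ij}-\lambda$ takes $L_j,U_j$ to $U_i,L_i$. The intervals $[0,h_i]$ and $[w_{ij}-h_j,w_{ij}]$ cover $[0,w_{ij}]$, and they overlap in a single point if the edge is tight. Hence $U_i-L_i$ is at most the integral of the score of $i$ over $[0,h_i]$ plus the integral of the score of $j$ over $[0,h_j]$.

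Split $[0,h_i]$ into $[0,y_i]$ and the intervals $y_i+[D_B-z_B/2,\,D_B]$ for $B\ni i,j$. The latter intervals give the terms $s_B$. For the former, Lemma \ref{lem.count} with $K=V-i$ shows that, at any price, the probability that $i\in S$ and $i$ has score $1$ is at most $1/4$.
\end{proof}

Lemma \ref{lem.count} also bounds $s_B$, but for small blossoms we need to save a little more.

\begin{lemma}\label{lem.blossom}
Let $B\in\cL$, $k=k_B$ and $0<d<D_B$, where each $\lambda_i=y_i+d$ is a price. For $\frac12$-random $S$,
\[ \E[s_B(S,d)]\le\begin{cases}1/2&\text{if }k=1,\\ 9/8&\text{if }k=2,\\ (2k+1)/4&\text{if }k\ge3.\end{cases} \]
\end{lemma}

\begin{proof}
Condition on $O=S\setminus B$, and apply Lemma \ref{lem.count} to each $i\in B$ with $K=B-i$. Let $e_i$ be the largest number of outward sets for $i$ in one parity class, and let $\eta$ be the total number of scores $-1$ in the sum below. Then
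\[ \sum_{Y\subseteq B}s_B(O\cup Y,d)\le(2k+1)2^{2k-1}-\sum_{i\in B}e_i-\eta. \]
Dividing by $2^{2k+1}$ settles $k\ge3$. For $k\le2$ it suffices to show that $\sum_ie_i+\eta\ge2k$.

For $Y\subseteq B$ let $g(Y)=p(O\cup Y)-p(O)-\sum_{i\in Y}\lambda_i$. Call $w_{ij}-\lambda_i-\lambda_j$ the \emph{net weight} of an edge, and put $\rho=2(D_B-d)>0$ and $\zeta=\sum_{B'\subsetneq B}k_{B'}z_{B'}$. By Theorem \ref{thm.Edmonds}, a matching with $r$ edges inside $B$ has net weight at most $r\rho+\zeta$. Each $N_v$ has net weight exactly $I=k\rho+\zeta$, and each of its edges has positive net weight. Consequently,
\begin{equation}\label{eq.Nv}
g(B-v)\ge I\quad\text{and}\quad g(B)\ge I+g(\{v\})\qquad\text{for all }v\in B.
\end{equation}
Let $Y$ maximize $g$. Suppose that $M(O\cup Y)$ has $r$ edges inside $B$, and let $C$ be the set of vertices of $Y$ not covered by these edges.

{\bf Case 1: $C=\emptyset$.} Then $g(Y)\le I$, so $g(B-v)=I\ge g(B)$ for all $v$. Hence in $O\cup B$ every $i\in B$ has marginal contribution less than $\lambda_i$. Exchanging $O\cup B$ with $O$ gives a $v$ with $g(B)\le I+g(\{v\})$. So $N_v\cup M(O+v)$ is optimal, and by uniqueness it is $M(O\cup B)$. Each edge $(i,j)\in N_v$ is tight and satisfies
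\[ U_i<\lambda_i<w_{ij}-\lambda_j<w_{ij}-U_j=L_i, \]
and likewise for $j$. Therefore $\eta\ge2k$.

{\bf Case 2: $C\ne\emptyset$.} Let $i\in C$. Since $g(Y)\ge g(Y-i)$, the set $O\cup Y-i$ is active for $i$, and it is outward because $i\in C$. Now delete the ends of any subset of the $r$ inner edges. The rest of the matching stays optimal. The worth of the set drops by exactly the deleted weight, and its worth without $i$ drops by at least as much. So the set stays outward, and its parity is unchanged. Hence $e_i\ge2^r$ for all $i\in C$.

If $C=\{v\}$, then $g(Y)\le r\rho+\zeta+g(\{v\})$, so (\ref{eq.Nv}) forces $r=k$, and $e_v\ge2^k=2k$. If $|C|\ge2$, then $|C|2^r\ge2k$, unless $k=2$, $r=0$ and $|C|\in\{2,3\}$. In these two cases $Y=C$.

If $|Y|=2$, take $v\in Y$. One of the two edges of $N_v$ avoids $Y$, and adding its ends increases $g$, a contradiction. If $|Y|=3$, exchanging $O\cup Y$ with $O$ gives a $v\in Y$ with $g(\{v\})\ge g(Y)-g(Y-v)>0$. Then $O$ is a second outward set for $v$, with the parity of $O\cup Y-v$. So $\sum_ie_i\ge4$.
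\end{proof}

\begin{lemma}\label{lem.budget}
$\Gamma+P(\frac34)\le\frac{35}{32}\,p(V)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm.Edmonds}, $p(S)\le\sum_{i\in S}y_i+\sum_Bz_B\lfloor|S\cap B|/2\rfloor$. Let $S$ be $\frac34$-random and $|B|=2k+1$. Then $|S\cap B|$ is odd with probability $\frac12(1+2^{-2k-1})$, so
\[ \E\lfloor|S\cap B|/2\rfloor=\tfrac{3k}4+\tfrac18-2^{-2k-3}. \]
Together with Lemmas \ref{lem.layers} and \ref{lem.blossom}, this bounds $\Gamma$ and $P(\frac34)$ by linear combinations of the dual variables, with the following coefficients.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c}
 &\Gamma&P(3/4)&\frac{35}{32}\,p(V)\\ \hline
y_i&1/4&3/4&35/32\\
z_B,\ k=1&1/4&27/32&35/32\\
z_B,\ k=2&9/16&207/128&280/128\\
z_B,\ k\ge3&k/4+1/8&3k/4+1/8&35k/32
\end{array}
\]
In each row the first two entries add up to at most the third.
\end{proof}

\begin{mechanism}[$2/3$-Approximate Core from Marginal Contributions]\label{mech}
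\
\begin{enumerate}
\item With probability $2/3$ let $t=1/2$. Otherwise draw $t$ uniformly from $[1/2,3/4]$. Call this distribution $\mu^*$.
\item For each $i\in V$, let $\psi^{\mu^*}_i$ be the expectation of $\Delta_i(S)$, over $t$ and a $t$-random $S\subseteq V-i$.
\item Output $c=\frac{24}{35}\,\psi^{\mu^*}$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm.main}
For every weighted matching game, the output $c$ of Mechanism \ref{mech} is in the $\frac23$-approximate core.
\end{theorem}

\begin{proof}
{\bf 1).} The measure $\mu^*$ has an atom of $\frac23$ at $\frac12$ and density $\frac43$ on $[\frac12,\frac34]$. By (\ref{eq.total}) and Lemma \ref{lem.budget},
\[ \sum_i\psi_i^{\mu^*}=\tfrac43\big(\Gamma+P(\tfrac34)\big)\le\tfrac{35}{24}\,p(V). \]
Therefore $\sum_ic_i\le p(V)$.

{\bf 2).} By Lemma \ref{lem.team}, every edge satisfies
\[ \psi_i^{\mu^*}+\psi_j^{\mu^*}\ge\Big(\frac23+\frac43\int_{1/2}^{3/4}4t(1-t)\,dt\Big)w_{ij}=\frac{35}{36}\,w_{ij}. \]
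Therefore $c_i+c_j\ge\frac23w_{ij}$.
\end{proof}

On the unit triangle both bounds are equalities, and each agent gets $1/3$. No allocation has a better factor there. If the whole worth must be paid out, $c$ can be scaled up game by game. This preserves Theorem \ref{thm.main}, but the monotonicity and equal gains of Section 2 are claimed only for the constant multiple.

\section{How Far Can Semivalues Be Pushed?}

Our lower bounds combine a graph in which one team is paid little with a graph in which the total payment is large.

\begin{lemma}\label{lem.union}
Suppose $G_1$ has an edge $(i,j)$ of weight $1$ with $\psi_i^\mu+\psi_j^\mu\le\beta$, and $G_2$ has $\sum_v\psi^\mu_v\ge\gamma\,p(V_2)>0$. If $\mu$ achieves $\alpha$ on all disjoint unions of $G_1$ with copies of $G_2$, then $\alpha\le\beta/\gamma$.
\end{lemma}

\begin{proof}
An agent's semivalue depends only on her component. With $q$ copies of $G_2$, the multiple $\kappa$ must satisfy $\kappa\beta\ge\alpha$ and $\kappa q\gamma\,p(V_2)\le p(V_1)+q\,p(V_2)$. Let $q\to\infty$.
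\end{proof}

\begin{example}\label{ex.hubs}
For $\tau\in[\frac12,1]$, the graph $G_{n,\tau}$ has $n$ \emph{hubs}, each with a private \emph{leaf}, and $\lfloor(1-\tau)n\rfloor$ \emph{reserves}, each adjacent to all hubs. All weights are $1$. The graph is bipartite and has worth $n$.

For a coalition $S$, let $h$ be the number of hubs in $S$ whose leaf is absent, and let $r$ be the number of reserves in $S$. A pendant edge can always be included in a maximum matching. So $p(S)$ is the number of hub--leaf pairs in $S$ plus $\min(h,r)$.

For $t$-random $S$, the ratio $(h-r)/n$ tends in probability to $t(\tau-t)$, even if a bounded number of agents is left out. Thus, with probability tending to $1$, reserves are scarce if $0<t<\tau$, and they are in surplus if $t>\tau$.
\end{example}

\begin{theorem}\label{thm.half}
If $\mu\big((0,\frac12)\big)>0$, then $\mu$ does not achieve $\frac23$, even on graphs with unit weights.
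\end{theorem}

\begin{proof}
Obtain $G_1$ from $G_{n,1/2}$ by adding two vertices $i,j$, adjacent to each other and to one reserve $v$. In (\ref{eq.pair}) we have $T=1$. Also $a=b=1$ if $v\in S$ and $r>h$, and $a=b=0$ otherwise. The probability of the former event tends to $0$ for $t<\frac12$ and to $t$ for $t>\frac12$. At $t=\frac12$ its coefficient in (\ref{eq.pair}) vanishes. Hence, for every $t$,
\[ \psi_i^t+\psi_j^t\ \longrightarrow\ \min\{2t,\,4t(1-t)\}. \]
Let $G_2$ be the unit triangle, for which $P'(t)=6t(1-t)$. By dominated convergence and Lemma \ref{lem.union}, any factor that $\mu$ achieves is at most
\[ \frac{\int\min\{2t,4t(1-t)\}\,d\mu}{\int6t(1-t)\,d\mu}. \]
This is less than $\frac23$, because $2t<4t(1-t)$ on $(0,\frac12)$.
\end{proof}

Finally, we show that a semivalue stays a constant factor away from the core even when there are no odd cycles at all, and we determine the constant.

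\begin{theorem}\label{thm.bip}
The following hold:
\begin{enumerate}
\item No semivalue achieves a factor greater than $\frac45$ on bipartite graphs with unit weights.
\item Let $\bar\mu$ have an atom of $\frac12$ at $\frac12$ and density $1$ on $[\frac12,1]$. Then $\frac45\psi^{\bar\mu}$ is in the $\frac45$-approximate core of every weighted assignment game.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1).} Let $\beta=\int\min\{2t,1\}\,d\mu$. If $\beta=0$, the semivalue is identically zero, so assume $\beta>0$. Take $G_1=G_{n,1/2}$, with $i$ a hub and $j$ its leaf. In (\ref{eq.pair}) we have $T=1$ and $b=0$, and $a$ is the indicator of $r>h$. So $\psi_i^t+\psi_j^t\to\min\{2t,1\}$ for every $t$, and $\psi_i^\mu+\psi_j^\mu\to\beta$.

Next consider the total payment in $G_{n,\tau}$. When reserves are scarce, a reserve contributes $1$, a hub contributes $1$ if its leaf is present, and a leaf contributes $1$ if its hub is present. When reserves are in surplus, a hub contributes $1$. Hence, for $t>0$, we have $\liminf_nP'(t)/n\ge\gamma_\tau(t)$, where
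\[ \gamma_1(t)=2t,\qquad\text{and for }\tau<1,\quad\gamma_\tau(t)=\begin{cases}2t+1-\tau&\text{if }t<\tau,\\ 0&\text{if }t=\tau,\\ 1&\text{if }t>\tau.\end{cases} \]
Draw $\tau$ with density $1/(2\tau^3)$ on $(\frac12,1)$ and an atom of $\frac14$ at $1$. For $t\in[\frac12,1]$,
\[ \E[\gamma_\tau(t)]=\frac{2t}{4t^2}+\int_t^1\frac{1-\tau}{2\tau^3}\,d\tau+\Big(1-\frac1{4t^2}\Big)=\frac54. \]
For $0<t<\frac12$ we get $\E[\gamma_\tau(t)]=2t+\frac14\ge\frac54\cdot2t$. So some $\tau$ has $\int_{(0,1]}\gamma_\tau\,d\mu\ge\frac54\beta$. By Fatou's lemma, for this $\tau$ the graphs $G_2=G_{n,\tau}$ satisfy $\liminf_n\sum_v\psi_v^\mu/n\ge\frac54\beta$. Lemma \ref{lem.union} completes the proof.

{\bf 2).} The ends of an edge $(i,j)$ are complements \cite{Sha62}. Indeed, when $S+i$ is exchanged with $S+j$, a path joining $i$ to $j$ would have even length, which is impossible in a bipartite graph. So both are singletons and $a+b\le T$. By (\ref{eq.pair}), $\psi_i^t+\psi_j^t\ge\E[T]\ge w_{ij}$ for all $t\ge\frac12$.

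Take an optimal dual solution $y$ with $\cL=\emptyset$. For any $\epsilon>0$, the numbers $y_i+\epsilon$ satisfy property 1 of Theorem \ref{thm.Edmonds} for all sufficiently small perturbations of $w$. So Lemma \ref{lem.layers} and continuity give $\Gamma\le\frac14p(V)$. By (\ref{eq.total}) with $\tau=1$,
\[ \sum_i\psi_i^{\bar\mu}=\Gamma+p(V)\le\tfrac54\,p(V).\qedhere \]
\end{proof}

\section{Discussion}

The measures $\mu^*$ and $\bar\mu$ are different. On assignment games $\Gamma\le\frac14p(V)$ and $P(\frac34)\le\frac34p(V)$, so the argument just given shows that $\mu^*$ achieves $\frac34$ there. What is the best factor on assignment games among the semivalues that achieve $\frac23$ on all graphs? We also leave open whether the Banzhaf value alone achieves $\frac23$. Our proof uses the continuous part of $\mu^*$ to pay for blossoms with five or more vertices.

The mechanism of \cite{Vaz22} runs in polynomial time, whereas Mechanism \ref{mech} is defined by an expectation over all coalitions. It would be useful to have a polynomial time rule with the factor $\frac23$ under which two partners always gain equally from their link.

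\begin{thebibliography}{BNRR25}
\bibitem[AdK14]{AdK14} H.~Aziz and B.~de Keijzer. Shapley meets Shapley. In \emph{Proc.\ STACS}, 2014. arXiv:1307.0332.
\bibitem[BNRR25]{BNRR25} R.~van den Brink, M.~N\'u\~nez, F.~Robles and L.~Robles. Reconciling marginalism with the core in two-sided markets with money. Tinbergen Institute Discussion Paper 2025-047/II, 2025.
\bibitem[Cra69]{Cra69} H.~H.~Crapo. The Tutte polynomial. \emph{Aequationes Mathematicae}, 3, 1969.
\bibitem[DNW81]{DNW81} P.~Dubey, A.~Neyman and R.~J.~Weber. Value theory without efficiency. \emph{Mathematics of Operations Research}, 6, 1981.
\bibitem[DW91]{DW91} A.~W.~M.~Dress and W.~Wenzel. A greedy-algorithm characterization of valuated $\Delta$-matroids. \emph{Applied Mathematics Letters}, 4, 1991.
\bibitem[Edm65]{Edm65} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards}, 69B, 1965.
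\bibitem[FK93]{FK93} U.~Faigle and W.~Kern. On some approximately balanced combinatorial cooperative games. \emph{Zeitschrift f\"ur Operations Research}, 38, 1993.
\bibitem[HS07]{HS07} M.~Hoffmann and P.~Sudh\"olter. The Shapley value of exact assignment games. \emph{International Journal of Game Theory}, 35, 2007.
\bibitem[KY24]{KY24} S.~Kumabe and Y.~Yoshida. Lipschitz continuous allocations for optimization games. arXiv:2405.11889, 2024.
\bibitem[Leh88]{Leh88} E.~Lehrer. An axiomatization of the Banzhaf value. \emph{International Journal of Game Theory}, 17, 1988.
\bibitem[Mye77]{Mye77} R.~B.~Myerson. Graphs and cooperation in games. \emph{Mathematics of Operations Research}, 2, 1977.
\bibitem[Owe72]{Owe72} G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.
\bibitem[Sch03]{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
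\bibitem[Sha62]{Sha62} L.~S.~Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly}, 9, 1962.
\bibitem[SS71]{SS71} L.~S.~Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1:111--130, 1971.
\bibitem[Vaz22]{Vaz22} V.~V.~Vazirani. The general graph matching game: Approximate core. \emph{Games and Economic Behavior}, 132:478--486, 2022. arXiv:2101.07390.
\end{thebibliography}

\end{document}
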